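\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{remark}[lemma]{Remark}

\newcommand{\cL}{{\cal L}}
\newcommand{\cS}{{\cal S}}
\newcommand{\cG}{{\cal G}}
\newcommand{\tr}{\operatorname{tr}}

\title{\bf\Large A Short Proof of the Corrected Controllability Theorem\\
for Symmetric Spin Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study $n\ge2$ spin $\frac12$ particles with the same Ising coupling between all
pairs, driven by a common field with two independent transverse components.
Albertini and D'Alessandro stated that the dynamical Lie algebra consists of all
traceless, permutation invariant, skew-Hermitian matrices. This is true for $n=2,3$
and false for $n\ge4$, as shown by Kazi, Larocca and Cerezo. The correct algebra is
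the direct sum of one $su(2j+1)$ for each total spin $j$ and a one dimensional center.
We give a short proof of this corrected theorem for every $n\ge2$. It uses the
textbook formulas for angular momentum and two eigenvalue computations. We deduce
the exact set of evolutions reachable with unrestricted controls and free final time.
\end{abstract}

\section{Introduction}

The evolutions that a finite dimensional quantum system can perform are governed by
its {\it dynamical Lie algebra}, which is generated by its Hamiltonians multiplied by
$i$. A symmetry of the Hamiltonians confines this algebra to the matrices having the
same symmetry, and one may ask whether there is any further constraint. Albertini and
D'Alessandro \cite{AD} considered this question for a network of $n$ spins with
all-to-all Ising interaction and a common control field. Their main theorem
\cite[Theorem 1]{AD} asserts that the only constraints are permutation invariance and
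zero trace.

{\it That assertion is false for $n\ge4$, so it cannot be proved as stated.} Kazi,
Larocca and Cerezo \cite{KLC} found the error and determined the algebra. An arbitrary
special unitary can be applied independently for each value of the total spin, but
only one combination of the phases of these sectors can be controlled. It is this
corrected theorem that we prove, for all $n\geq 2$. The statement is theirs, and our
contribution is the proof.

The arguments of \cite{AD} and \cite{KLC} proceed by induction, computing commutators
of symmetrized Pauli strings. D'Alessandro \cite{D} recast the result in terms of the
Clebsch-Gordan decomposition, splitting each generator into a central part and a
blockwise traceless part, as we also do. The method closest to ours is that of
Allcock, Yuan and Zhang \cite{AYZ}, who treat the same network with a single control.
They work in the total spin basis and isolate individual transitions by commutation
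with a diagonal matrix. This is a classical device in quantum control (see, e.g.,
\cite{Alt}), and we follow the same plan. To obtain a suitable diagonal matrix, they
compute a double commutator that is cubic in the spin operators, perturb it with two
rationally independent parameters, and check that all the resulting frequencies are
nonzero and have distinct squares.

Our simplification is to separate the two quantum numbers one after the other. The
Ising Hamiltonian itself separates the magnetic numbers $m$. Each piece $E_m$ so
obtained is then separated according to the total spin $j$ by its own commutator
$[E_m,E_m^\dagger]$. The only facts to be checked are that $4m+2$ determines $m$ and
that $j(j+1)$ determines $j\ge0$. There are no commutators of Pauli strings, no cubic
identity and no generic parameters, and no structure theory of semisimple Lie algebras
is used. The same two steps also shorten the proof in the setting of \cite{AYZ}
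(Remark \ref{onecontrol}).

\medskip
{\bf The paper contains the following:}
\begin{enumerate}
\item The dynamical Lie algebra for every $n\ge2$ (Theorem \ref{T1}). The whole proof
is in Subsection \ref{proof}.
\item The set of evolutions reachable with unrestricted controls and free final time.
It includes every unitary on the space of permutation invariant states
(Theorem \ref{T2}).
\item The comparison with \cite{AD}: the statement made there holds exactly when
$n\le3$ (Corollary \ref{dim}). Section \ref{cases} recovers the cases $n=2,3$ and
exhibits a missing element for each $n\ge4$.
\end{enumerate}

\subsection{Definitions and elementary properties}

Let $\sigma_a^{(k)}$, $a=x,y,z$, be the standard Pauli matrices acting on the $k$-th
factor of $(\mathbb C^2)^{\otimes n}$, and put
\[
H_a:=\sum_{k}\sigma_a^{(k)},\qquad
H_{aa}:=\sum_{k<l}\sigma_a^{(k)}\sigma_a^{(l)},\qquad
C:=H_{xx}+H_{yy}+H_{zz}.
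\]
The control system is
\begin{equation}\label{sys}
\dot X=-i\bigl(H_{zz}+u_x(t)H_x+u_y(t)H_y\bigr)X,\qquad X(0)={\bf 1}.
\end{equation}
Its dynamical Lie algebra $\cL$ is the real Lie algebra generated by $iH_{zz}$, $iH_x$
and $iH_y$. (The opposite sign of $\sigma_y$ used in \cite{AD} makes no difference.)
Let $\cL^{PI}$ be the Lie algebra of the matrices in $u(2^n)$ that commute with all
permutations of the spins. The generators are traceless and lie in $\cL^{PI}$, so
$\cL\subseteq\cL^{PI}\cap su(2^n)$.

Set $J_a:=\frac12H_a$, $J_\pm:=J_x\pm iJ_y$ and $J^2:=J_x^2+J_y^2+J_z^2$. Since
$H_a^2=n{\bf 1}+2H_{aa}$, we have
\begin{equation}\label{quad}
H_{aa}=2J_a^2-\tfrac n2{\bf 1},\qquad C=2J^2-\tfrac{3n}2{\bf 1}.
\end{equation}

We use the following standard facts on the addition of $n$ spins $\frac12$
\cite[Chapter 3]{SN}. The total spin $j$ takes the $\lfloor n/2\rfloor+1$ values
$\frac n2,\frac n2-1,\dots$, ending with $0$ or $\frac12$, each with a multiplicity
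$\mu_j\ge1$. There is an orthonormal basis $|j,m,\alpha\rangle$, with
$m=-j,-j+1,\dots,j$ and $\alpha=1,\dots,\mu_j$, in which $J^2$ and $J_z$ are diagonal
with eigenvalues $j(j+1)$ and $m$, and
\[
J_+|j,m,\alpha\rangle=a_{j,m}|j,m+1,\alpha\rangle,\qquad
a_{j,m}:=\sqrt{j(j+1)-m(m+1)}.
\]
Here $a_{j,j}=0$, and $a_{j,m}>0$ for $-j\le m<j$. Moreover $\mu_{n/2}=1$, and the
vectors with $j=\frac n2$ span the space of permutation invariant states.

The matrices
\[
e^j_{p,m}:=\sum_{\alpha}|j,p,\alpha\rangle\langle j,m,\alpha|
\]
multiply as matrix units, that is,
$e^j_{p,m}e^k_{q,r}=\delta_{jk}\delta_{mq}e^j_{p,r}$. We call their linear combinations
{\it block matrices}. We write such a combination as $A=(A_j)$, where the block $A_j$
is the $(2j+1)\times(2j+1)$ matrix of the coefficients of the $e^j_{p,m}$. The matrices
$J_z$, $J_+$ and $J_-=J_+^\dagger$ are block matrices, and hence so are $H_x$, $H_y$,
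$H_{zz}$ and $C$. By (\ref{quad}), the block $C_j$ is $c_j$ times the identity, where
\begin{equation}\label{cj}
c_j:=2j(j+1)-\tfrac{3n}2=\tbinom n2-2r(n+1-r),\qquad r:=\tfrac n2-j .
\end{equation}
The $c_j$ are distinct integers, and $c_{n/2}=\binom n2\neq0$. Finally, let
\[
\cS:=\{(A_j)\mid A_j\in su(2j+1)\ \text{for every } j\}\cong\bigoplus_j su(2j+1).
\]

Our one tool is the usual Vandermonde argument, in the following form.

\begin{lemma}\label{sep}
Let $\cG$ be a complex Lie algebra of matrices containing $D$ and $X_1+\dots+X_s$. If
$[D,X_k]=\lambda_kX_k$ for each $k$, with the $\lambda_k$ pairwise distinct, then every
$X_k$ is in $\cG$.
\end{lemma}

\begin{proof}
The map $\prod_{l\ne k}(\operatorname{ad}_D-\lambda_l)$ preserves $\cG$ and sends
$X_1+\dots+X_s$ to $\prod_{l\ne k}(\lambda_k-\lambda_l)\,X_k$.
\end{proof}

\section{Controllability}

\begin{theorem}[Dynamical Lie algebra; cf.\ {\cite[Theorem 1]{KLC}}]\label{T1}
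For every $n\ge2$, the dynamical Lie algebra of system (\ref{sys}) is
\[
\cL=\cS\oplus\mathbb R\,iC .
\]
\end{theorem}

We record two consequences before giving the proof. The first replaces
\cite[Theorem 2]{AD}.

\begin{theorem}[Controllability]\label{T2}
Let $n\ge2$, and allow arbitrary piecewise constant real controls and an arbitrary final
time. The evolutions reachable by system (\ref{sys}) form a compact Lie group. It
consists of the unitary block matrices $(U_j)$ for which there is a $t\in\mathbb R$ with
\begin{equation}\label{det}
\det U_j=e^{it(2j+1)c_j}\quad\text{for every } j .
\end{equation}
In particular, every unitary on the space of permutation invariant states can be
obtained, and any such state can be steered to any other.
\end{theorem}

\begin{proof}
The matrix $C$ commutes with all block matrices and has integer eigenvalues. Hence
$(t,V)\mapsto e^{itC}V$ is a homomorphism defined on the compact connected group
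$(\mathbb R/2\pi\mathbb Z)\times\prod_jSU(2j+1)$. Its image $G$ is the set described by
(\ref{det}). It is compact and connected, and its Lie algebra is
$\cS\oplus\mathbb R\,iC=\cL$.

By the theorem of Jurdjevic and Sussmann \cite{JS}, a right invariant system on a
compact connected Lie group, whose drift and control vector fields generate the Lie
algebra of the group, reaches every element with unrestricted piecewise constant
controls and free final time. So the reachable set is $G$. Since $c_{n/2}\ne0$, the
block $U_{n/2}$ can be any element of $U(n+1)$.
\end{proof}

\begin{corollary}\label{dim}
For $n\ge2$, the algebra $\cL^{PI}$ is the set of all skew-Hermitian block matrices, and
\[
\dim\cL=\binom{n+3}3-\Bigl\lfloor\frac n2\Bigr\rfloor,\qquad
\dim\bigl(\cL^{PI}\cap su(2^n)\bigr)=\binom{n+3}3-1 .
\]
Thus $\cL=\cL^{PI}\cap su(2^n)$ if and only if $n=2$ or $n=3$.
\end{corollary}

\begin{proof}
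The first claim is a case of Schur-Weyl duality, but here it follows by counting. The
skew-Hermitian block matrices are spanned by $\cS$ and the matrices $iQ_j$, where $Q_j$
is the identity of block $j$. They lie in $\cL^{PI}$, because $\cS\subseteq\cL$ and each
$Q_j$ is a real polynomial in $C$. Their dimension is
\[
(n+1)^2+(n-1)^2+\dots=\tbinom{n+3}3,
\]
the sum telescoping because $(k+1)^2=\binom{k+3}3-\binom{k+1}3$. On the other hand, as
in \cite{AD}, the symmetrized Pauli strings multiplied by $i$ form a basis of
$\cL^{PI}$. They correspond to the multisets of $n$ symbols from
$\{{\bf 1},\sigma_x,\sigma_y,\sigma_z\}$, of which there are also $\binom{n+3}3$. This
proves the first claim.

Now $\cS$ is defined by $\lfloor n/2\rfloor+1$ independent trace conditions, and
$\dim\cL=\dim\cS+1$. The algebra $\cL^{PI}\cap su(2^n)$ is defined by one trace
condition. The two formulas follow.
\end{proof}

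\subsection{Proof of Theorem \ref{T1}}\label{proof}

Let $\cG:=\cL+i\cL$. This complex Lie algebra is closed under $\dagger$, its
skew-Hermitian elements are exactly those of $\cL$, and it contains $H_{zz}$ and
$J_+=\frac12(H_x+iH_y)$.

\begin{itemize}
\item {\it Step 1: separating $m$.} Write
\[
J_+=\sum_mE_m,\qquad E_m:=\sum_{j\,:\,-j\le m<j}a_{j,m}\,e^j_{m+1,m}.
\]
Since $H_{zz}=2J_z^2-\frac n2{\bf 1}$, we have
\[
[H_{zz},E_m]=\bigl(2(m+1)^2-2m^2\bigr)E_m=(4m+2)E_m .
\]
These eigenvalues are distinct, so $E_m\in\cG$ for every $m$ by Lemma \ref{sep}.

\item {\it Step 2: separating $j$.} Fix $m$. Then $\cG$ contains
\[
D:=[E_m,E_m^\dagger]=\sum_{j\,:\,-j\le m<j}a_{j,m}^2
\bigl(e^j_{m+1,m+1}-e^j_{m,m}\bigr),
\]
and
\[
[D,e^j_{m+1,m}]=2a_{j,m}^2\,e^j_{m+1,m}
=2\bigl(j(j+1)-m(m+1)\bigr)e^j_{m+1,m}.
\]
These eigenvalues are distinct for distinct $j$. Lemma \ref{sep}, applied to the sum
$E_m$, gives $e^j_{m+1,m}\in\cG$ whenever $-j\le m<j$.

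\item {\it Step 3: filling the blocks.} For $p>m$ we have
$[e^j_{p+1,p},e^j_{p,m}]=e^j_{p+1,m}$. So $\cG$ contains all $e^j_{p,m}$ with $p>m$,
their adjoints $e^j_{m,p}$, and the commutators
$[e^j_{p,m},e^j_{m,p}]=e^j_{p,p}-e^j_{m,m}$. These span the block matrices with
traceless blocks. Taking the skew-Hermitian ones gives $\cS\subseteq\cL$.

\item {\it Step 4: the center.} The blocks of $H_x$ and $H_y$ have zero diagonal. The
$j$-th block of $H_{zz}$ has trace
\[
\sum_{m=-j}^j\bigl(2m^2-\tfrac n2\bigr)
=(2j+1)\bigl(\tfrac23j(j+1)-\tfrac n2\bigr)=\tfrac13(2j+1)c_j .
\]
Therefore $iH_x$, $iH_y$ and $iH_{zz}-\frac13iC$ belong to $\cS$. It follows that the
Lie algebra $\cS+\mathbb R\,iC$ contains the generators, and hence $\cL$. By Step 3 it
also follows that $iC\in\cL$, which gives the reverse inclusion. The sum is direct
because $c_{n/2}\ne0$. \qed
\end{itemize}

\begin{remark}\label{onecontrol}
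The same steps give the structure theorem of \cite[Theorem 1.2]{AYZ} for the algebra
$\cL'$ generated by $iH_x$ and $iH_{zz}$ alone. Exchange the $x$ and $z$ axes by a
Hadamard matrix on each spin, so that the generators are $iH_z$ and $iH_{xx}$, and let
$\cG':=\cL'+i\cL'$. By (\ref{quad}),
\[
H_{xx}=\tfrac12J_+^2+\tfrac12J_-^2+K,\qquad K:=J^2-J_z^2-\tfrac n2{\bf 1}.
\]
The three terms have eigenvalues $4,-4,0$ under $\operatorname{ad}_{H_z}$, so $J_+^2$
and $K$ are in $\cG'$. Step 1 applies to $K$ and
\[
J_+^2=\sum_m\ \sum_{j\,:\,-j\le m\le j-2}a_{j,m}a_{j,m+1}\,e^j_{m+2,m},
\]
with eigenvalues $-(4m+4)$. Step 2 applies with eigenvalues
$2a_{j,m}^2a_{j,m+1}^2$, which are positive and strictly increasing in $j$. Hence every
$e^j_{m+2,m}$ is in $\cG'$.

Split each block in two according to the parity of $j-m$. By Step 3, $\cL'$ contains the
special unitary algebra of each part, and each of these equals its own commutator
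algebra. The generators preserve the parts, so commutators in $\cL'$ are traceless on
each part. Therefore
\[
[\cL',\cL']\cong\bigoplus_j su(\lfloor j\rfloor+1)\oplus su(\lceil j\rceil),
\]
with the convention $su(0)=su(1)=0$.
\end{remark}

\section{Dynamical Lie algebra analysis for $n=2,3$ and for $n\ge4$}\label{cases}

\subsection{Cases $n=2$ and $n=3$}

For $n=2$, formula (\ref{cj}) gives $c_1=1$ and $c_0=-3$, so (\ref{det}) is equivalent to
$\det U_0\,\det U_1=1$. For $n=3$ it gives $c_{3/2}=3$ and $c_{1/2}=-3$, so (\ref{det})
is equivalent to $(\det U_{1/2})^2\det U_{3/2}=1$. These are the groups found in
\cite[Theorems 3 and 4]{AD}.

\subsection{Case $n\ge4$}

Here the failure of \cite[Theorem 1]{AD} can be checked without Theorem \ref{T1}. The
argument is the central projection obstruction of \cite{ZZSB}, as applied in \cite{KLC}.
Let
\[
R_{kl}:=\sum_{a=x,y,z}\sigma_a^{(k)}\sigma_a^{(l)}=2\Pi_{kl}-{\bf 1},\qquad
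Z:=\sum_{k,l,p,q\ \text{distinct}}R_{kl}R_{pq},
\]
where $\Pi_{kl}$ exchanges spins $k$ and $l$. The matrix $Z$ is permutation invariant.
It is a nonempty sum of Pauli strings, each having exactly four factors different from
the identity. Hence $iZ$ is a nonzero element of $\cL^{PI}\cap su(2^n)$, and
$\tr(ZH)=0$ for $H=H_x,H_y,H_{zz}$.

Being a linear combination of permutations, $Z$ commutes with every $A\in\cL^{PI}$. So
$\tr(Z[A,B])=\tr([Z,A]B)=0$ for all $A,B\in\cL$. Since $\cL$ is spanned by the generators
and by commutators, $\tr(ZA)=0$ for every $A\in\cL$. But $\tr(Z^2)>0$, and therefore
$iZ\notin\cL$.

\begin{thebibliography}{9}

\bibitem{AD} F. Albertini and D. D'Alessandro, Controllability of symmetric spin
networks, {\it J. Math. Phys.} 59, 052102 (2018); arXiv:1803.06689.

\bibitem{AYZ} J. Allcock, P. Yuan and S. Zhang, The dynamical Lie algebra of QAOA-MaxCut
on the complete graph, arXiv:2607.00945 (2026).

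\bibitem{Alt} C. Altafini, Controllability of quantum mechanical systems by root space
decomposition of $su(N)$, {\it J. Math. Phys.} 43, 2051 (2002).

\bibitem{D} D. D'Alessandro, Subspace controllability and Clebsch-Gordan decomposition of
symmetric quantum networks, arXiv:2307.12908 (2023).

\bibitem{JS} V. Jurdjevic and H. J. Sussmann, Control systems on Lie groups,
{\it J. Differential Equations} 12, 313--329 (1972).

\bibitem{KLC} S. Kazi, M. Larocca and M. Cerezo, On the universality of
$S_n$-equivariant $k$-body gates, {\it New J. Phys.} 26, 053030 (2024); arXiv:2303.00728.

\bibitem{SN} J. J. Sakurai and J. Napolitano, {\it Modern Quantum Mechanics}, Cambridge
University Press, 2020.

\bibitem{ZZSB} Z. Zimbor\'as, R. Zeier, T. Schulte-Herbr\"uggen and D. Burgarth, Symmetry
criteria for quantum simulability of effective interactions, {\it Phys. Rev. A} 92,
042309 (2015).

\end{thebibliography}

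\end{document}
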